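# Exact subzero matrix completion: uniqueness and convex recovery of latent low-rank structure from very sparse data

Claude

*Autonomous unpublished manuscript*

## Abstract

A thresholded similarity matrix of vectors in $\mathbb R^d$ is the positive part of a matrix of rank at most $d+1$. We ask whether this latent matrix is determined by its positive part, and whether it can be computed. For vectors with random directions and arbitrary unknown lengths, both answers are yes once the number of nonzeros per row and column exceeds a polynomial in $d$ and $\log n$, where $n$ is the size of the matrix. First we show that the latent matrix is the only completion of rank at most $d+1$, for any densities of directions that are bounded below. Then, for uniform directions and $d\ge7$, we give a convex program that recovers it exactly without knowing the threshold. The guarantee covers ranks at which nuclear norm minimization provably fails and no positive submatrix attains the latent rank. The closest earlier guarantees require a constant fraction of all entries, or a number of entries per row that is exponential in $d$.

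## 1 Introduction

A low-rank model of a data matrix can serve two purposes. It can compress the data, and it can reveal the hidden variables that produced them. When entries are missing at random, the second use rests on firm theory: a few entries per row determine the matrix, and a convex program finds it [4, 5].

Saul, Huang, Bollweg, Soules and Halikias [1], building on [2, 3], study a different model. They call $L$ a *subzero matrix completion* of a nonnegative matrix $S$ if $S=\max(0,L)$. They show that low-rank subzero completions correspond to thresholded cosine similarities of low-dimensional vectors, and they use the fitted vectors to classify the cells of a connectome. Their matrices have about $10^5$ rows, and at most about one entry in a thousand is nonzero.

To interpret such vectors, one needs to know that a very sparse $S$ determines $L$. The theory of missing entries does not apply, because the observed entries are selected by their values and join only vectors that are nearly parallel. Its main tool also breaks down: as noted in [1], low-rank subzero completions can have very large nuclear norm.

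This paper supplies the missing guarantees when the directions of the vectors are random. Theorem 1 shows that $Cd^4\log^3n$ nonzeros per row and column make the latent matrix the unique completion of minimum rank. Theorem 2 shows that with $(d\log n)^{C}$ nonzeros per row and column, it is the solution of a convex program. In particular, when the rank is polylogarithmic in $n$, polylogarithmically many nonzeros per row suffice for exact recovery.

The paper proceeds as follows. Section 2 defines the model and shows why two standard approaches fail. Section 3 proves uniqueness. Section 4 presents the convex program and reduces its analysis to a dual certificate, which Section 5 constructs. Section 6 reviews related work, and Section 7 discusses what remains open. Two spectral estimates are proved in the appendices.

## 2 Motivation and examples

### 2.1 Planted similarities

We use the thresholded similarity matrices of [1, Definition 2], with random directions.

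**Definition 1.** Let $x_1,\dots,x_m,y_1,\dots,y_n$ be independent random unit vectors in $\mathbb R^d$, with $m\le n$ and $n\ge2$. Let $\alpha_i$ and $\beta_j$ be arbitrary positive multiples of $x_i$ and $y_j$, and let $\tau\in(0,1)$. The *planted matrix* $L$ and the data $S$ are
$$L_{ij}=\alpha_i\cdot\beta_j-\tau\|\alpha_i\|\|\beta_j\|,\qquad S=\max(0,L).$$
The model is *uniform* if all directions are uniform on the sphere.

Write $\ell_{ij}=x_i\cdot y_j-\tau$ and $\theta=\arccos\tau$. Let $p(\vartheta)\propto\int_0^\vartheta\sin^{d-2}t\,dt$ be the uniform measure of a cap of radius $\vartheta$, and put $p=p(\theta)$. In the uniform model, $p$ is the expected fraction of nonzeros. For $0<\vartheta\le\pi/2$ and $1\le M\le\pi/\vartheta$,
$$p(M\vartheta)\le M^{d-1}p(\vartheta),\qquad\text{and}\qquad p(M\vartheta)\ge cM^6p(\vartheta)\ \text{ if } d\ge7. \tag{1}$$
The first bound follows from $\sin Mt\le M\sin t$. The second follows from $\sin Mt\ge\max(1,2M/\pi)\sin t$ for $Mt\le\pi/2$, and from monotonicity beyond that range. In particular $\theta\le\pi p^{1/(d-1)}$, and $p\le C\theta^6$ when $d\ge7$.

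Some number of nonzeros is necessary. If a column has at most $d$ of them, then almost surely it can be perturbed within the column space of $L$ without changing $S$. So in the uniform model, uniqueness fails with probability at least $1/2$ when $mp\le d/2$.

### 2.2 Counterexample: nuclear norms and positive submatrices

One might try to recover $L$ by minimizing the nuclear norm, or by finding a positive submatrix of rank $d+1$ and extending it by linear algebra. There is a range of ranks in which neither can work.

**Proposition 1.** *Consider the uniform model with unit lengths, $m=n$, $1\le np\le(\log n)^{O(1)}$ and $2\le d\le\log n/(\log\log n)^2$. With probability tending to one:*

*(a) $\|S\|_*=o(\|L\|_*)$, although $S$ is a subzero completion of itself;*

*(b) if $d\ge\sqrt{\log n}$, every positive submatrix of $S$ has rank $O(\log n/d)$.*

*Proof.* By (1), $\theta$ is smaller than every fixed power of $1/\log n$. By Chebyshev's inequality $S$ has at most $2n^2p$ nonzeros, each at most $\theta^2$. Hence $\|S\|_*\le\sqrt n\|S\|_F=o(n)$, while $\|L\|_*\ge|\mathbf 1^\top L\mathbf 1|/n=(1-o(1))n$. This proves (a).

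For (b), take a positive $t\times t$ submatrix. The average of $|x_i-y_j|^2$ over it is below $\theta^2$, so its row directions or its column directions have variance below $\theta^2/2$. At least $t/3$ of them then lie within $\sqrt3\,\theta/2$ of their centroid. Since $\theta\to0$, these points lie in a cap of radius $0.95\theta$ centered on a fixed $\theta/20$-net. By (1) the net can be chosen with at most $40^dn$ points. The expected number of directions in one such cap is at most $2np(0.96)^{d-1}\le e^{-d/30}$, so the cap holds $j$ directions with probability at most $e^{-jd/30}$. A union bound gives $t=O(\log n/d)$. ∎

### 2.3 Conventions

The letters $C,c$ denote positive absolute constants. We write $X\lesssim Y$ for $X\le(d\log n)^CY$. The letter $\varepsilon$ denotes a quantity $(d\log n)^C(mp)^{-1/2}$, with $C$ varying from line to line. "With high probability" (w.h.p.) means with failure probability at most $n^{-a}$, where the constant $a$ can be made as large as needed by enlarging the other constants. We use three standard facts about $N\le n$ independent, identically distributed samples.

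- **Bernstein's inequality** [11]. Let $Z$ be a random matrix with dimensions at most $n^C$. Suppose $\|Z\|\le b$ and $\|\mathbb EZ^\top Z\|,\|\mathbb EZZ^\top\|\le v$. For $u\ge\log n$, the sample mean is within $C(\sqrt{vu/N}+bu/N)$ of $\mathbb EZ$, except with probability $e^{-u}$. If $b,v\lesssim1/p$ and $N\gtrsim m$, this deviation is at most $\varepsilon$, even for $u=\log^3n$.
- **Rudelson's inequality, in dimension-free form** [12]. Let $Y$ be a random vector in a Hilbert space with $|Y|^2\le b$ and $\|\mathbb E\,Y\otimes Y\|\le1$. If $N\ge b\log n$, then w.h.p. the sample mean of $Y\otimes Y$ is within $C\sqrt{b\log n/N}$ of its expectation.
- **The relative Vapnik–Chervonenkis bound** [13]. If $Nq\ge d\log n$, then w.h.p. every cap or spherical band of measure $q$ contains $Nq\pm C\sqrt{Nq\,d\log n}$ of $N$ uniform points.

## 3 Uniqueness

**Theorem 1.** *Let $d\ge2$, and suppose that every direction has a density of at least $\gamma$ with respect to the uniform distribution. If $\gamma mp\ge Cd^4\log^3n$, then with probability at least $1-1/n$, the matrix $L$ has rank $d+1$ and is the only matrix of rank at most $d+1$ that agrees with the positive entries of $S$.*

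The proof keeps only a few columns. A competing row space then has too few parameters to fit the rows on which it differs from the true one.

*Proof.* By rescaling, assume all lengths are one. Put $r=d+1$. Almost surely any $r$ of the vectors $(x_i,-\tau)$ are linearly independent, and so are any $r$ of the vectors $(y_j,1)$.

Each direction can be generated by tossing a coin and, with probability $\gamma$, drawing it uniformly. Condition on the coins; w.h.p. at least $\gamma m/2$ rows and $\gamma m/2$ columns are uniform. Let $k=Cd\log n$, and let $J$ be a set of $\lceil k/p\rceil$ uniform columns. W.h.p. every cap of measure $p/2$ contains at least $r$ columns of $J$ and at least $r$ rows, and every cap of measure $p$ contains at most $3k$ columns of $J$.

Let $V\subset\mathbb R^J$ be the $r$-dimensional space of affine functions of $y_j$. For a unit vector $x$, set
$$N(x)=\{j\in J:x\cdot y_j>\tau\},\qquad H(x)=\{g\in\mathbb R^J:\ g|_{N(x)}\in V|_{N(x)}\}.$$
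Each $H(x)$ contains $V$ and has codimension at most $3k$.

**A small rigid family.** Take a $\theta/(4d)$-net of the sphere with at most $(8d)^d/p$ points. By (1), caps of radius $(1-\frac1{2d})\theta$ have measure at least $p/2$. Random choice gives $Cd\log n/p$ points that hit every such cap centered on the net. The open caps of radius $\theta$ around these points cover the sphere, so the points can be joined by a tree with edges shorter than $2\theta$. Subdivide each edge into $4d$ steps, and call the resulting point set $F$. Then $|F|\le Cd^2\log n/p$.

Neighboring points of $F$ have at least $r$ columns of $J$ in common, and $r$ values determine an affine function. Hence $\bigcap_{x\in F}H(x)=V$. The same holds for every rotation of $F$.

**Many rigid groups of rows.** Let $H\supset V$ be any subspace. The codimensions of $H\cap H(x)$ in $H$, summed over a rotation of $F$, add up to at least $\dim(H/V)$. Averaging over rotations shows that a uniform $x$ lowers $\dim(H/V)$ by at least a fraction $1/|F|$ in expectation. So for a group of $C|F|\log n$ uniform rows, $\bigcap H(x_i)=V$ w.h.p. The hypothesis provides $4rk$ disjoint groups of this kind.

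For a set $B$ of rows, let $H_B=\bigcap_{i\notin B}H(x_i)$. Some group meets $B$ in at most $|B|/(4rk)$ rows, and each of these imposes at most $3k$ linear conditions. Therefore
$$r(\dim H_B-r)\le\tfrac34|B|\qquad\text{for every }B. \tag{2}$$

**Counting dimensions.** Condition on the $y_j$ and on the sets $N_i=N(x_i)$. This fixes every $H_B$, and the $x_i$ remain independent with densities. Fix $B\neq\emptyset$. Call an $r$-dimensional subspace $V'\subset H_B$ a *witness* for $B$ if, for every $i\in B$,
$$V|_{N_i}\not\subset V'|_{N_i}\qquad\text{and}\qquad(\ell_{ij})_{j\in N_i}\in V'|_{N_i}.$$
For fixed $V'$, these conditions place $(x_i,-\tau)$ in a proper subspace of $\mathbb R^r$, and hence $x_i$ in a set of dimension at most $d-2$. The Grassmannian of possible $V'$ has dimension at most $\frac34|B|$ by (2). So the tuples $(x_i)_{i\in B}$ that admit a witness form a semialgebraic set of dimension less than $(d-1)|B|$. Almost surely, no nonempty $B$ has a witness.

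Now let $L'$ have rank at most $r$ and agree with the positive entries of $S$. Choose an $r$-dimensional $V'\subset\mathbb R^J$ containing the rows of $L'$ restricted to $J$. Let $B=\{i:V|_{N_i}\not\subset V'|_{N_i}\}$. For $i\notin B$ the two restrictions are equal, because $\dim V|_{N_i}=r$. Thus $V'\subset H_B$, and $V'$ would be a witness if $B$ were nonempty. So $B=\emptyset$ and $V'=V$.

On $J$, corresponding rows of $L'$ and $L$ are now affine functions that agree at $r$ points, so they coincide. These columns have rank $r$, so $L'$ and $L$ have the same column space. Every column has at least $r$ positive entries, and therefore $L'=L$. ∎

Thus at rank $d+1$, the objective minimized in [1] vanishes only at the planted matrix. Together with Proposition 1(b), the theorem also shows that the minimum rank can far exceed the lower bound from positive submatrices [1, Proposition 3].

## 4 Algorithm

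### 4.1 Objective function

The unknowns are unit vectors $x_i',y_j'$ of unrestricted dimension, a threshold $t\in\mathbb R$, and log-lengths $\xi_i,\zeta_j$. For a parameter $\kappa>0$, we solve
$$\begin{aligned}
\text{minimize}\quad&\operatorname{avg}_i\xi_i+\operatorname{avg}_j\zeta_j+\kappa\operatorname{avg}_{ij}(x_i'\cdot y_j'-t)\\
\text{subject to}\quad&x_i'\cdot y_j'-t\ \ge\ S_{ij}\,e^{-\xi_i-\zeta_j}\qquad\text{whenever }S_{ij}>0,
\end{aligned} \tag{3}$$
and return $L'_{ij}=e^{\xi_i+\zeta_j}(x_i'\cdot y_j'-t)$. The vectors enter only through their Gram matrix, which ranges over positive semidefinite matrices with unit diagonal. So (3) is a convex program with $O(n^2)$ variables.

The constraints act as cables that hold similar vectors together. The log-lengths tighten the cables, and the last term of the objective pushes all the vectors apart. That term rewards a completion for being very negative, which a nuclear norm would penalize.

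**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Consider the uniform model with $d\ge7$, $\tau\ge2/d$ and*
$$mp\ge(d\log n)^{C_0}.$$
*With probability at least $1-1/n$, for every $\kappa$ with $4d\le\kappa(1-\tau)\le100d$, the planted parameters minimize (3), and every minimizer returns $L'=L$. Moreover, every feasible point whose objective is within $\eta$ of the minimum satisfies:*

*(a) $\operatorname{avg}_{ij}(x_i'\cdot y_j'-x_i\cdot y_j)^2\le Cd^4\eta$;*

*(b) $|L'_{ij}-L_{ij}|\le n^C\sqrt\eta\,\|\alpha_i\|\|\beta_j\|$ for all $i,j$, provided $\eta\le n^{-2C}$.*

The algorithm needs only $S$ and $d$. Indeed, (1) and the cap bound $p\le\sin^{d-1}\theta$ give $\frac12\le(1-\tau)p^{-2/(d-1)}\le5$. The observed fraction $\hat p$ of nonzeros is within a factor of two of $p$ w.h.p., so $\kappa=12d\,\hat p^{-2/(d-1)}$ is admissible. By (b), the error in $L'$ is polynomially related to the accuracy of the convex solver.

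**Corollary 1.** *In the setting of Theorem 2, multiply each nonzero of $S$ by an arbitrary factor in $[e^{-\eta},e^\eta]$. Every minimizer of (3) on the perturbed data has $\operatorname{avg}_{ij}(x_i'\cdot y_j'-x_i\cdot y_j)^2\le Cd^4\eta$.*

*Proof.* Adding $\eta$ to every $\xi_i$ turns a feasible point of either problem into a feasible point of the other. Apply (a) with $2\eta$. ∎

This bound does not deteriorate as the matrix grows or becomes sparser.

### 4.2 A dual certificate

From now on we assume the hypotheses of Theorem 2 and fix $\kappa$. By the choice of $C_0$, every $\varepsilon$ below is smaller than any fixed power of $1/(d\log n)$ that the proof requires.

**The window.** The certificate uses only pairs whose inner product $s$ lies in a window $(\tau,\tau+\Delta]$. If $\Delta\le(1-\tau)/d$, then the decreasing density $(1-s^2)^{(d-3)/2}$ varies by a factor of at most $e^{1/2}$ on the window. By continuity we can choose such a $\Delta$ with
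$$\mathbb E_\pi(s-\tau)=1/\kappa,$$
where $\pi$ is the law of a uniform pair conditioned on the window. Then $2/\kappa\le\Delta\le4/\kappa$, and the window has probability $q\gtrsim p$. Put
$$A(x,y)=q^{-1}\,\mathbb 1[\tau<x\cdot y\le\tau+\Delta],\qquad A_{ij}=A(x_i,y_j),\qquad\lambda_1=\tau+1/\kappa.$$
Call the rows and columns *vertices*, and the pairs with $A_{ij}>0$ *edges*. A function $h$ on the vertices has norm $\|h\|^2=\operatorname{avg}_ih_i^2+\operatorname{avg}_jh_j^2$.

**Proposition 2.** *W.h.p. the edges form a connected graph, and there are weights $W_{ij}=(1\pm\varepsilon)A_{ij}$ and numbers $\Lambda_i,\Lambda_j$ such that*
$$\operatorname{avg}_j(W_{ij}-1)y_j=\Lambda_ix_i,\qquad\operatorname{avg}_i(W_{ij}-1)x_i=\Lambda_jy_j, \tag{4}$$
$$\operatorname{avg}_jW_{ij}\ell_{ij}=\operatorname{avg}_iW_{ij}\ell_{ij}=1/\kappa, \tag{5}$$
$$\operatorname{avg}_{ij}W_{ij}=1. \tag{6}$$
*Furthermore, the quadratic form*
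$$Q(h)=\operatorname{avg}_i\Lambda_ih_i^2+\operatorname{avg}_j\Lambda_jh_j^2-2\operatorname{avg}_{ij}(W_{ij}-1)h_ih_j$$
*has the linear functions of the directions as its null space, and its other eigenvalues are at least $(1-\lambda_1)/(2d^2)$.*

*Proof of Theorem 2.* Take a feasible point, and let $\eta$ be its objective minus that of the planted parameters. Put $\ell'_{ij}=x_i'\cdot y_j'-t$ and $\delta_{ij}=\xi_i+\zeta_j-\log(\|\alpha_i\|\|\beta_j\|)$. By (5), $\operatorname{avg}\delta=\kappa\operatorname{avg}W\ell\delta$. Hence
$$\eta/\kappa=\operatorname{avg}W(\ell\delta+\ell'-\ell)+\operatorname{avg}(1-W)(\ell'-\ell).$$
By (6), the thresholds drop out of the last term. Let $h^1,h^2,\dots$ be the coordinate functions of the vectors $x_i',y_j'$. These vectors have unit length, and $Q$ vanishes on the planted coordinates, so
$$\frac\eta\kappa=\operatorname{avg}W(\ell'-\ell e^{-\delta})+\operatorname{avg}W\ell(e^{-\delta}-1+\delta)+\frac12\sum_aQ(h^a). \tag{7}$$
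Every summand is nonnegative. Thus the planted parameters are optimal.

Write $z_v$ and $z_v'$ for the planted and fitted directions of a vertex $v$. Project each $h^a$ onto the linear functions. This gives $z_v'=Mz_v+e_v$ for a matrix $M$, where $\|e\|^2\le Cd\eta$ by (7), because $\kappa(1-\lambda_1)\ge3d$.

For a symmetric matrix $D$ and a uniform $z$,
$$\mathbb E(z^\top Dz)^2=\frac{(\operatorname{tr}D)^2+2\|D\|_F^2}{d(d+2)}. \tag{8}$$
By Bernstein's inequality, w.h.p. the sample version of this form is at least half as large, and the sample covariance is at least $I/(2d)$. The latter gives $\|M\|_F^2\le Cd$. Since $|z_v'|=1$, we get $|z_v^\top(M^\top M-I)z_v|\le C\sqrt d\,|e_v|$, and then $\|M^\top M-I\|_F^2\le Cd^4\eta$. Part (a) follows from
$$x_i'\cdot y_j'-x_i\cdot y_j=x_i^\top(M^\top M-I)y_j+e_i\cdot y_j'+(Mx_i)\cdot e_j.$$

For (b), w.h.p. every edge has $\ell_{ij}\ge n^{-C}$. Then (7) bounds $|\delta_{ij}|$ and $|\ell'_{ij}-\ell_{ij}|$ by $n^C\sqrt\eta$ on edges. Every other $\delta_{ij}$ is an alternating sum along a path of edges. Part (a) bounds each $|x_i'\cdot y_j'-x_i\cdot y_j|$ by $n^C\sqrt\eta$, and any one edge then bounds $|t-\tau|$. This proves (b), and $\eta=0$ gives exact recovery.

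Finally, apply this argument at the two extreme values of $\kappa$. The objective gap at an intermediate $\kappa$ is a convex combination of the two extreme gaps, so it is at least the smaller one. The conclusions therefore hold for all admissible $\kappa$ at once. ∎

## 5 Constructing the certificate

If the averages in (4)–(6) were integrals over the sphere, $W=A$ would solve them. We must correct the sampling errors exactly while changing every weight only slightly. When $\theta$ is small, the graph is a poor expander, and these errors have to be carried over long distances.

### 5.1 Strains and loads

Consider two copies of the sphere, one for rows and one for columns. Let $\mu$ be the uniform probability measure on each, and let $\hat\mu$ be the empirical probability measure on each. Set $A=0$ within a copy. By the Vapnik–Chervonenkis bound, we may assume that
$$\int A(z,z')\,\hat\mu(dz')=1\pm\varepsilon\qquad\text{for all }z. \tag{9}$$

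For $z,z'$ in opposite copies, with $s=z\cdot z'$, define
$$\phi(z,z')=\frac{z'-sz}{\sigma_1}+\frac{(s-\tau)z}{\sigma_2},\qquad\sigma_1^2=\frac{\mathbb E_\pi(1-s^2)}{d-1},\qquad\sigma_2^2=\mathbb E_\pi(s-\tau)^2.$$
Up to factors $\lesssim1$, $\sigma_1$ equals $\theta$ and $\sigma_2$ equals $\theta^2$. On the window $|\phi|^2\le Cd$, and $\int A\phi\phi^\top\mu(dz')=I$ for every $z$.

A *field* $u$ is an $\mathbb R^d$-valued function on the two spheres. Its tangential part moves the directions, and its normal part changes the log-lengths. Its *strain* is
$$Ru(z,z')=u(z)\cdot\phi(z,z')+u(z')\cdot\phi(z',z).$$
Let $T$ be the operator on $L^2(\mu)$ with kernel $A(z,z')\phi(z,z')\phi(z',z)^\top$, and let $K=I+T$. Then
$$Ku(z)=\int A\,(Ru)\,\phi(z,z')\,\mu(dz'),\qquad\langle u,Ku\rangle=\mathbb E_\pi(Ru)^2,\qquad\|T\|_{\rm HS}^2\lesssim1/p.$$
The *trivial* fields equal $\Omega z+bz$ on the row sphere and $\Omega z-bz$ on the column sphere, with $\Omega$ antisymmetric and $b\in\mathbb R$. They have zero strain. Appendix A shows that few other fields have small strain.

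**Lemma 1.** *There is $P\lesssim1$ with the following properties. The null space of $K$ consists of the trivial fields, and all other eigenvalues are at least $\theta^2/P$. For each $\vartheta\in[\theta,\pi]$, at most $P/p(\vartheta)$ eigenvalues lie below $(\theta/\vartheta)^2/P$.*

Let $G=K^+T$, where $K^+$ is the pseudoinverse. A nonzero eigenvalue $\lambda$ of $K$ gives the eigenvalue $1-1/\lambda$ of $G$. Those with $\lambda\ge1/P$ contribute at most $P^2\|T\|_{\rm HS}^2$ to $\|G\|_{\rm HS}^2$. Grouping the others by $\vartheta=\theta,2\theta,4\theta,\dots$ and using (1),
$$\|G\|\lesssim\theta^{-2},\qquad\|G\|_{\rm HS}^2\lesssim\frac1p+\sum_\vartheta\frac{(\vartheta/\theta)^4}{p(\vartheta)}\lesssim\frac1p. \tag{10}$$

Let $\Pi$ be the projection onto the trivial fields; its kernel is $\lesssim1$. We have $G=T+\Pi-TG$. Starting from $G(\cdot,z')=K^+T(\cdot,z')$, this identity defines the kernel of $G$ at every point. The kernel is equivariant under rotations, so its $L^2$ norm in either variable is constant on each sphere. By (10) and the Cauchy–Schwarz inequality, for all $z$ and $z'$,
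$$\int\|G(z,z'')\|_F^2\,\mu(dz'')\lesssim1/p,\qquad\|G(z,z')\|_F\lesssim1/p. \tag{11}$$

A *load* $f$ assigns a vector $f_v\in\mathbb R^d$ to each vertex. It is *balanced* if $\int u\cdot f\,d\hat\mu=0$ for all trivial $u$. Edge weights $w$ produce the balanced load
$$(R^*w)_i=\operatorname{avg}_jA_{ij}w_{ij}\phi(x_i,y_j),\qquad(R^*w)_j=\operatorname{avg}_iA_{ij}w_{ij}\phi(y_j,x_i).$$
We apply $T$ and $G$ to a load by integrating their kernels against $f\,d\hat\mu$. We measure loads by the norm
$$[f]=\max_v|f_v|+\|Gf\|_{L^{\log n}(\mu)}.$$
If $f$ is balanced, then $u=Gf$ satisfies
$$Ku=Tf\ \text{ everywhere},\qquad\sup|u|\lesssim[f]. \tag{12}$$
To see the bound, write $u=Tf-Tu$. The first term is controlled by (9). By Jensen's inequality the second is $\lesssim q^{-1/\log n}\|u\|_{L^{\log n}}$, and $q\ge1/n$.

### 5.2 Sampling noise

Although $G$ can amplify a field by about $\theta^{-2}$, it amplifies sampling noise by a factor of only $\lesssim1$. For a set $B$ of vertices, let $\mu_B$ be the empirical probability measure of $B$ on each sphere that it meets.

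**Lemma 2.** *Fix a set $B$ of $\gtrsim n$ columns. For each row $i$, let $\psi_i$ be an $\mathbb R^d$-valued function on the sphere with $|\psi_i|\le\Psi$. Suppose the $\psi_i$ and $\Psi$ are determined by the directions outside $B$. Define a load, zero on the columns, by*
$$f_i=\int A(x_i,y)\,\psi_i(y)\,(\mu_B-\mu)(dy).$$
*Then $[f]\le\varepsilon\Psi$ w.h.p. The same holds with rows and columns exchanged.*

*Proof.* Take $\Psi=1$. Bernstein's inequality gives $\max|f_i|\le\varepsilon$. For fixed $z$,
$$Gf(z)=\int Y\,d(\mu_B-\mu),\qquad Y(y)=\operatorname{avg}_iG(z,x_i)A(x_i,y)\psi_i(y).$$
By (11) and Bernstein's inequality over the rows, $\operatorname{avg}_i\|G(z,x_i)\|_F^2\lesssim1/p$. Condition on the directions outside $B$, and use (9) for the rows. Then $|Y|\lesssim1/p$, and by the Cauchy–Schwarz inequality,
$$\int|Y|^2d\mu\le2\int\operatorname{avg}_i\|G(z,x_i)\|_F^2A(x_i,y)\,\mu(dy)\lesssim1/p.$$
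Bernstein's inequality over $B$ now gives $|Gf(z)|\le\varepsilon$. Both steps can be taken with failure probability $e^{-\log^3n}$, and $|Gf(z)|\le n$ whenever the rows satisfy (9). On that event, $\int|Gf|^{\log n}d\mu$ therefore has expectation at most $4\varepsilon^{\log n}$. Markov's inequality finishes the proof. ∎

### 5.3 Exact equilibrium

We cancel a load by passing it to fresh batches of vertices, shrinking it each time. This adapts the golfing scheme of Gross [5], which uses fresh entries. Here the entries are not independent, but the vertices are.

**Lemma 3.** *Fix a set $O$ of vertices that omits at least a quarter of the rows and a quarter of the columns. Let $f$ be a balanced load supported on $O$ and determined by the directions in $O$. W.h.p. there are weights $w$ with $\max|w|\lesssim[f]$ and $\max|f-R^*w|\le n^{-20}[f]$.*

*Proof.* Split the remaining rows and columns evenly into $\lceil30\log n\rceil$ batches. Let $B$ be the first batch, and write $\mu_B=\rho\hat\mu$, so that $\rho\lesssim1$. Put $u=Gf$, and use the weights
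$$w_{vv'}=\begin{cases}\rho_{v'}\,f_v\cdot\phi(z_v,z_{v'})&v\in O,\ v'\in B,\\-\rho_v\rho_{v'}\,Ru(z_v,z_{v'})&v,v'\in B.\end{cases}$$
They are $\lesssim[f]$ by (12). Since $\int A\phi\phi^\top d\mu=I$ and $Ku=Tf$, the residual $f'=f-R^*w$ is
$$f'_v=\begin{cases}-\int A\,\phi\,(\phi\cdot f_v)\,d(\mu_B-\mu)&v\in O,\\ \rho_v\int A\,(Ru)\,\phi\,d(\mu_B-\mu)&v\in B,\end{cases}$$
where each kernel has $z_v$ as its first argument. The integrands for the rows do not depend on the columns in $B$, and conversely. Lemma 2 applies to both parts, so $[f']\le\varepsilon[f]\le[f]/2$. The load $f'$ is balanced, supported on $O\cup B$, and determined by those directions. Repeat with the other batches and add the weights. ∎

**Lemma 4.** *W.h.p. every balanced load $f$ equals $R^*w$ for some $w$ with $\max|w|\le n^5\max|f_v|$. Consequently, in Lemma 3 we may require $R^*w=f$.*

*Proof.* Split the rows and columns into thirds, forming sets $O_1,O_2,O_3$. W.h.p. the sample covariance of the rows in $O_1$ is at least $I/(2d)$. Then $\sup|u|^2\lesssim\int_{O_1}|u|^2d\hat\mu$ for every trivial $u$. Hence some trivial field of size $\lesssim\max|f_v|$, restricted to $O_1$, has the same pairings with all trivial fields as $f|_{O_3}$. Subtracting it from $f|_{O_3}$ splits $f$ into balanced loads on $O_1\cup O_3$ and on $O_1\cup O_2$, each of size $\lesssim\max|f_v|$.

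Choose Euclidean orthonormal bases for these two spaces of balanced loads, each determined by the directions in its own set. There are at most $n^2$ basis vectors, and each has $[\,\cdot\,]\lesssim1/p$ by (11). Apply Lemma 3 to all of them. If $\max|f_v|=1$, the coefficients of $f$ have absolute sum at most $n^3$. This gives weights at most $n^4$ and a balanced residual of size at most $1/2$. Iterate with the same bases and sum the geometric series. For the last claim, apply the first to the residual in Lemma 3. ∎

*Proof of (4)–(6).* Let $\bar x,\bar y$ be the sample means, and write $W_{ij}=A_{ij}w_{ij}$. Equations (4) and (5) say that $R^*w=F$, where
$$F_i=\frac{(I-x_ix_i^\top)\bar y}{\sigma_1}+\frac{x_i}{\kappa\sigma_2},$$
and symmetrically for the columns. This load involves all the vertices, so we divide it into pieces that leave some vertices fresh.

Halve the rows and the columns. Let $O$ consist of one half of each, and write $\mu_O=\rho\hat\mu$. Define $F^O$ by the formula for $F$, using the means $\bar x_O,\bar y_O$ and multiplying by $\rho$. Put $w^O_{ij}=\rho_i\rho_j$. Weight each of the four choices of $O$ by its fraction of the entries. Then the $F^O$ average to $F$, and the $w^O$ average to $1$. Each $F^O$ is balanced, because $\Omega\bar x_O\cdot\bar y_O+\Omega\bar y_O\cdot\bar x_O=0$ and the normal parts cancel.

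Since $\int A\phi\,d\mu=z/(\kappa\sigma_2)$, the balanced load $f=F^O-R^*w^O$ has row part
$$f_i=\rho_i\frac{(I-x_ix_i^\top)\bar y_O}{\sigma_1}-\rho_i\int A\phi\,d(\mu_O-\mu).$$
The second term has $[\,\cdot\,]\le\varepsilon$ by Lemma 2. Applying $G$ to the first term gives
$$\Big(\int G(z,x)(I-xx^\top)\,\mu_O(dx)\Big)\frac{\bar y_O}{\sigma_1}.$$
The expectation of the matrix in parentheses has columns obtained by applying $G$ to fields of norm at most one. Its Frobenius norm is constant on each sphere by equivariance, so it is $\lesssim\theta^{-2}$ by (10). Its fluctuation is at most $\varepsilon$ in $L^{\log n}$, by (11) and Bernstein's inequality, as in Lemma 2. Also $|\bar y_O|\lesssim m^{-1/2}$. So the first term has $[\,\cdot\,]\lesssim\theta^{-3}m^{-1/2}\le\varepsilon$, because $p\le C\theta^6$.

The column part is the same, so $[f]\le\varepsilon$. Lemmas 3 and 4 cancel $f$ exactly with weights of size $\varepsilon$. Averaging over $O$ gives $w=1\pm\varepsilon$ with $R^*w=F$.

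It remains to arrange (6). The function
$$\chi(s)=\frac{\sigma_2^2-(s-\tau)/\kappa}{\sigma_2^2-\kappa^{-2}}$$
satisfies $\mathbb E_\pi\chi=1$ and $\int A\chi\phi\,d\mu=0$. It is bounded by $C$ on the window, since the variance of $s$ under $\pi$ is at least $c\Delta^2$. The same argument, with $w^O=\rho_i\rho_j\chi$ and target load zero, gives $w'=\chi\pm\varepsilon$ with $R^*w'=0$. Both $\operatorname{avg}Aw$ and $\operatorname{avg}Aw'$ equal $1\pm\varepsilon$ w.h.p. Adding to $w$ a multiple of $w'$ of size $\varepsilon$ yields (6). ∎

### 5.4 Positivity

For a function $h$ on the vertices, let $\bar h_1$ and $\bar h_2$ be its row and column means, and put
$$\hat{\mathcal E}(h)=\operatorname{avg}_{ij}A_{ij}(h_i-h_j)^2+2\bar h_1\bar h_2.$$
The next lemma is proved in Appendix B. Its error is relative to $1-\lambda_1$, which can be much smaller than $\varepsilon$.

**Lemma 5.** *W.h.p. $\hat{\mathcal E}$ is positive definite, $|\bar h_1\bar h_2|\le C\hat{\mathcal E}(h)$ for all $h$, and on a subspace of codimension $d$,*
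$$\hat{\mathcal E}(h)\ge(1-\varepsilon)(1+d^{-2})(1-\lambda_1)\|h\|^2.$$

*Proof of the rest of Proposition 2.* If the graph were disconnected, some nonzero $h$ would be constant on components and have $\bar h_1=0$. Then $\hat{\mathcal E}(h)=0$, contrary to Lemma 5.

Taking the inner product of (4) with $x_i$ or $y_j$ and expanding the square gives
$$Q(h)=\operatorname{avg}_{ij}W_{ij}(h_i-h_j)^2+2\bar h_1\bar h_2-\operatorname{avg}_ic_ih_i^2-\operatorname{avg}_jc_jh_j^2,$$
where, by (5),
$$c_i=(1-\tau)\operatorname{avg}_jW_{ij}-1/\kappa+x_i\cdot\bar y=(1\pm\varepsilon)(1-\lambda_1).$$
Here we used (9) and $|\bar y|\lesssim m^{-1/2}\le\varepsilon\theta^2$. The same estimate holds for $c_j$. By Lemma 5, the first two terms of $Q$ add up to at least $(1-\varepsilon)\hat{\mathcal E}(h)$. Hence $Q(h)\ge(1-\lambda_1)\|h\|^2/(2d^2)$ on a subspace of codimension $d$, and at most $d$ eigenvalues of $Q$ lie below this bound. By (4), the linear functions supply $d$ independent null vectors, so they account for all of those eigenvalues. ∎

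## 6 Related work

The model and its geometric interpretation come from [1–3]. Algorithms for fitting it have been accelerated and shown to converge to stationary points [6, 7], but those results do not identify the limit with a planted matrix.

The closest recovery theorem is due to Liu, Wang, Huang, Qu and Balzano [8]. For positive semidefinite matrices with Gaussian factors of rank at most $\frac12\log n$, they prove uniqueness and local strong convexity from the nonnegative entries. They also treat positive thresholds, with a constant fraction of the entries observed. Like Bishop and Yu [10], they rely on fully observed blocks of full rank. Javanmard and Montanari [9] prove exact and stable localization from short distances by semidefinite programming. They work in a cube of fixed dimension and build their certificate from cliques, and their radius condition makes the degree exponential in $d$. Proposition 1(b) shows that the analogous blocks need not exist in our setting.

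Approximate recovery has been studied under rectified or value-dependent observations [22, 23], and from unweighted random geometric graphs [24, 25]. Spectral convergence of geometric graph Laplacians is known in fixed dimension [26]. Lemma 5 is an estimate of that kind with polynomial dependence on $d$.

Several ideas here have earlier sources. Pushing points apart against local constraints is the principle of maximum variance unfolding [15], whose dual was related to Laplacian eigenvalues in [16]. Semidefinite stress certificates go back to Connelly [17], and factorizations with bounded row norms appear in [18]. Program (3) adds unknown lengths and an unknown threshold while remaining convex. The proof of Theorem 1 draws on dimension counts for unique completion [19], on affine rigidity [20], and on Karger's argument for sampling a spanning set from a packing of bases [21].

## 7 Discussion

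We have shown that a very sparse matrix of random thresholded similarities determines its latent low-rank matrix, and that for uniform directions a convex program recovers it. The lengths and the threshold need not be known.

Three gaps remain. The exponent $C_0$ is large and has not been optimized; we expect that $d\,\mathrm{polylog}(n)$ nonzeros per row suffice. Theorem 1 allows nonuniform directions, but Theorem 2 does not, and extending it will probably require weights in (3) that compensate for the density. Finally, (3) is far more expensive than the alternating least-squares method of [1]. Theorem 1 shows that this method has found the planted matrix whenever it reaches zero loss at rank $d+1$, but we have not proved that it reaches zero loss.

## Appendix A: Proof of Lemma 1

By density we may take $u$ continuous. Let $c(t)$ be a uniformly random great circle, parameterized by arclength. Define $U_1(t)=u(c(t))\cdot\dot c(t)$ and $N_1(t)=u(c(t))\cdot c(t)$ on the row sphere, and define $U_2,N_2$ in the same way on the column sphere. The pair $(c(t),c(t+\omega))$ is a uniform pair at angle $\omega$, and its strain is
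$$\frac{\sin\omega}{\sigma_1}\big(U_1(t)-U_2(t+\omega)\big)+\frac{\cos\omega-\tau}{\sigma_2}\big(N_1(t)+N_2(t+\omega)\big).$$
Let $a_1,a_2,b_1,b_2$ be the Fourier coefficients of $U_1,U_2,N_1,N_2$ at a frequency $\nu\in\mathbb Z$. The corresponding coefficient of the strain is
$$F(\omega)=\frac{\sin\omega}{\sigma_1}(a_1-a_2e^{i\nu\omega})+\frac{\cos\omega-\tau}{\sigma_2}(b_1+b_2e^{i\nu\omega}).$$

**Leaving the window.** Nazarov's form of Turán's lemma [14] concerns a sum $F$ of $j$ terms $c_ae^{i\nu_a\omega}$ with real $\nu_a$. For an interval $I$ and a measurable $E\subset I$, it gives
$$\sup_I|F|\le(C|I|/|E|)^{j-1}\sup_E|F|.$$
Here $j\le6$. The window corresponds to an interval of angles of length $\gtrsim\theta$, on which the density of $\pi$ varies by a bounded factor. Take $E$ to be the subset where $|F|^2\le2\,\mathbb E_\pi|F|^2$. Then
$$M:=\sup_{|\omega|\le10\theta}|F(\omega)|\lesssim(\mathbb E_\pi|F|^2)^{1/2}.$$

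**Recovering the coefficients.** We claim that
$$|a_1-a_2|+|b_1+b_2|+\min(1,|\nu|\theta)\,(|a_2|+|b_2|)\lesssim M. \tag{13}$$

First let $|\nu|\le\max(2,1/\theta)$. Then $|\sin\nu\theta|\gtrsim|\nu|\theta$; for $|\nu|=2$ this uses $\sin2\theta=2\tau\sin\theta$ and $\tau\ge2/d$. Evaluating $F$ at $\pm\theta$ gives $|a_1-a_2e^{\pm i\nu\theta}|\lesssim M$. Hence $|\nu|\theta|a_2|\lesssim M$, and $|a_1-a_2e^{i\nu\omega}|\lesssim M$ for $|\omega|\le\theta$. Evaluating $F$ at $0$ and $\theta/2$ now bounds $|b_1+b_2|$ and $|b_1+b_2e^{i\nu\theta/2}|$. This gives (13).

Otherwise write $F=F_1+e^{i\nu\omega}F_2$, where $F_1$ collects the terms in $a_1,b_1$ and $F_2$ those in $a_2,b_2$. Both are trigonometric polynomials of degree one. Each of the lattices $\{e^{i\nu\omega}=\pm1\}$ has spacing at most $\min(2\pi/3,2\pi\theta)$. So each contains three points of $[-10\theta,10\theta]$ that are at least $\theta/2$ apart modulo $2\pi$. Trigonometric Lagrange interpolation at these points gives $|F_1\pm F_2|\le CM$ on $[0,\theta]$. Evaluating $F_1$ and $F_2$ at $0$ and $\theta$ bounds all four coefficients, and (13) follows again.

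**Counting eigenvalues.** For $\vartheta\in[\theta,\pi]$, define
$$D_\vartheta(u)=\mathbb E\Big[(d-1)\big(U_1(t)-U_2(t+\omega)\big)^2+\big(N_1(t)+N_2(t+\omega)\big)^2\Big],$$
where the pair is uniform conditioned on $\omega\le\vartheta$. For such angles $|e^{i\nu\omega}-1|\le2(\vartheta/\theta)\min(1,|\nu|\theta)$. So (13) and Parseval's identity, averaged over the circle $c$, give
$$D_\vartheta(u)\lesssim(\vartheta/\theta)^2\langle u,Ku\rangle. \tag{14}$$
Expanding the squares gives $D_\vartheta(u)=\|u\|^2+\langle u,T_\vartheta u\rangle$. The kernel of $T_\vartheta$ is supported on $\omega\le\vartheta$ and has Frobenius norm at most $d/p(\vartheta)$. Thus $\|T_\vartheta\|_{\rm HS}^2\le2d^2/p(\vartheta)$, and $D_\vartheta(u)\ge\|u\|^2/2$ on a subspace of codimension at most $8d^2/p(\vartheta)$. With (14), this proves the counting bound.

**The null space.** Take $\vartheta=\pi$, so that the two points $x,y$ are independent. The second term of $D_\pi$ bounds the squared distance of the normal parts of $u$ from a pair of opposite constants. Let $u_1,u_2$ be the tangential parts. Write $u_2(y)=By+e(y)$, where $B$ is a matrix and $e$ is orthogonal to the linear functions. Then
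$$D_\pi(u)\ge\mathbb E\big(u_1(x)\cdot y+u_2(y)\cdot x\big)^2=\tfrac1d\big(\|u_1+B^\top x\|^2+\|e\|^2\big).$$
Tangency gives $y^\top By=-y\cdot e(y)$. By (8), the symmetric part of $B$ has norm $\lesssim\|e\|$. So $u_1$ and $u_2$ are both within $\lesssim D_\pi(u)^{1/2}$ of $\Omega z$, where $\Omega$ is the antisymmetric part of $B$. Thus $D_\pi(u)\gtrsim\|u-\Pi u\|^2$, and (14) completes the proof. ∎

## Appendix B: Proof of Lemma 5

**The continuum form.** For a pair $g=(g_1,g_2)$ of functions on the two spheres, put $\nabla g=g_1(x)-g_2(y)$ and
$$\mathcal E(g)=\mathbb E_\pi(\nabla g)^2+2\int g_1\,d\mu\int g_2\,d\mu.$$
By the Funk–Hecke formula, $A$ acts on spherical harmonics of degree $l$ as multiplication by $\lambda_l=\mathbb E_\pi P_l(s)$. Laplace's formula states that $P_l(s)=\mathbb E(s+i\sqrt{1-s^2}\,X)^l$, where $X$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$ [27]. So for $l\ge2$ and $s\ge2/d$,
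$$1-|P_l(s)|\ge(1-s^2)\frac{d-2}{d-1}\ge(1+d^{-2})(1-s).$$
The eigenvalues of $\mathcal E$ are $1$ on the constants and $1\pm\lambda_l$ for $l\ge1$. The smallest is $1-\lambda_1$, attained on the $d$-dimensional space where $g_1=g_2$ is linear. All the others are at least $(1+d^{-2})(1-\lambda_1)$. So is the number $1-1/d$, because $\lambda_1\ge2/d$.

Let $\mathcal L$ be the space of pairs built from the harmonics with $|\lambda_l|>1/d$. It contains the constant and linear functions, and $\dim\mathcal L\le2d^2/q\lesssim1/p$. We claim that
$$g(z)^2\lesssim\mathcal E(g)/p\qquad\text{for all }g\in\mathcal L\text{ and all }z. \tag{15}$$
The field $u=(g_1(x)x,\,-g_2(y)y)$ has the same norm as $g$, and its strain is $(s-\tau)\nabla g/\sigma_2$. Hence $\langle u,Ku\rangle\le16\,\mathbb E_\pi(\nabla g)^2\le32\,\mathcal E(g)$. By the min–max principle, the counting bound of Lemma 1 also holds for $\mathcal E$, whose eigenvalues are all $\gtrsim\theta^2$. Summing as in (10), the reciprocals of the eigenvalues on $\mathcal L$ add up to $\lesssim1/p$. For an $\mathcal E$-orthonormal basis $g^a$ of $\mathcal L$, this total is the integral of $\sum_ag^a(z)^2$. That function is constant on each sphere by symmetry, which proves (15).

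**Four sample estimates.** Let $\hat g$ be the restriction of $g$ to the vertices. Let $A^{\rm hi}$ be the part of the kernel $A$ formed by the harmonics with $|\lambda_l|\le1/d$. W.h.p., for all $g\in\mathcal L$:

1. $\|\hat g\|^2=(1\pm\varepsilon)\|g\|^2$.
2. The sample means of $g_1,g_2$ are within $\varepsilon\,\mathcal E(g)^{1/2}$ of their integrals, and $\hat{\mathcal E}(\hat g)=(1\pm\varepsilon)\mathcal E(g)$.
3. $\operatorname{avg}_i\big(\int A(x_i,y)\nabla g(x_i,y)\,(\hat\mu-\mu)(dy)\big)^2\le\varepsilon^2\mathcal E(g)$, and likewise for the columns.
4. The matrix with entries $A^{\rm hi}(x_i,y_j)/\sqrt{mn}$ has norm at most $1/d+\varepsilon$.

Estimate 1 is Bernstein's inequality, since $g(z)^2\le\dim\mathcal L\cdot\|g\|^2$ by symmetry. The claim about means follows from (15) and Bernstein's inequality in $\mathcal E$-orthonormal coordinates.

In these coordinates $\nabla g=D(x,y)\cdot g$, where $|D|^2\lesssim1/p$ and $\mathbb E_\pi DD^\top\preceq2I$. The positive semidefinite matrices $H(x)=\int A\,DD^\top\mu(dy)$ have norm $\lesssim1/p$, so $\operatorname{avg}_iH(x_i)$ is within $\varepsilon$ of $\mathbb E_\pi DD^\top$. Now condition on the rows. By (9), the positive semidefinite matrices $\operatorname{avg}_iA(x_i,y)DD^\top$ have norm $\lesssim1/p$. Their average over the columns is therefore within $\varepsilon$ of $\operatorname{avg}_iH(x_i)$. Since $(\int g_1)^2+(\int g_2)^2\le\mathcal E(g)$, estimate 2 follows.

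For estimate 3, keep the rows fixed, and let $Z(y)$ be the matrix with rows $A(x_i,y)D(x_i,y)^\top/\sqrt m$. Then $\|Z\|\lesssim1/p$ by (9), and $\mathbb EZ^\top Z=q^{-1}\operatorname{avg}_iH(x_i)$ has norm $\lesssim1/p$. For a unit vector $v$, the Cauchy–Schwarz inequality gives $|Z^\top v|^2\lesssim p^{-1}\sum_iv_i^2A(x_i,y)$. Thus $\|\mathbb EZZ^\top\|\lesssim1/p$, and Bernstein's inequality applies.

For estimate 4, apply Rudelson's inequality to the functions $A^{\rm hi}(x_i,\cdot)\in L^2$. Their squared norms are at most $1/q$, and their covariance has norm at most $d^{-2}$. So their Gram matrix divided by $m$ has norm at most $d^{-2}+\varepsilon$. Given the rows, this matrix is the second moment of the vector $(A^{\rm hi}(x_i,y)/\sqrt m)_i$. By (9) and estimate 1 applied to $A-A^{\rm hi}$, this vector has squared norm $\lesssim1/p$. A second application, over the columns, proves estimate 4.

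**Conclusion.** By estimate 1, any function on the vertices can be written uniquely as $h=\hat g+e$, with $g\in\mathcal L$ and $e$ orthogonal to all restrictions of $\mathcal L$. Both means of $e$ vanish. By (9) and estimate 4,
$$\hat{\mathcal E}(e)\ge(1-1/d-\varepsilon)\|e\|^2.$$
The pair $(g_1-Ag_2,\ g_2-Ag_1)$ lies in $\mathcal L$, so its restriction is orthogonal to $e$. By estimate 3, the cross term of $\hat{\mathcal E}$ between $\hat g$ and $e$ is then at most $\varepsilon\,\mathcal E(g)^{1/2}\|e\|$ in absolute value. With estimate 2,
$$\hat{\mathcal E}(h)\ge(1-\varepsilon)\big[\mathcal E(g)+(1-1/d)\|e\|^2\big].$$
This proves positive definiteness, and estimate 2 gives $|\bar h_1\bar h_2|\le C\mathcal E(g)\le C\hat{\mathcal E}(h)$. Requiring $g$ to be orthogonal to the lowest eigenspace of $\mathcal E$ imposes $d$ linear conditions on $h$. Under these conditions, the eigenvalue bounds above and estimate 1 give the last claim of the lemma. ∎
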